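\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label=(\roman*),topsep=3pt,itemsep=1pt}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}
\newtheorem{Assumptions}[Thm]{Assumptions}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\hkappa}{\hat{\kappa}}
\newcommand{\sint}{\mathbin{\raisebox{.2ex}{$\scriptstyle\bullet$}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
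\DeclareMathOperator{\argmax}{arg\,max}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof for Power Utility Maximization\\
in Constrained Exponential L\'evy Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Nutz's theorem that a constant portfolio and a
deterministic propensity to consume are optimal for power utility in an
exponential L\'evy model. The constraints may be convex or merely star-shaped.
We assume that the value is finite and that, modulo null-investments, the
feasible portfolios form a closed set and allow no unbounded increasing profit.
The proof uses no transformation of the model, no first-order conditions and no
general theory of the Bellman equation. An example shows that null-investments
cannot be ignored in the last assumption when the exponent is negative.
\end{abstract}

\section{Introduction}

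An investor with \emph{power utility} who faces i.i.d.\ returns should keep
fixed fractions of wealth in the risky assets. This principle goes back to
Merton~\cite{Merton} and Samuelson~\cite{Samuelson}. For returns given by a
\emph{L\'evy process}, Kallsen~\cite{Kallsen00} proved it when a first-order
equation has a solution. Nutz~\cite[Theorem~3.2]{Nutz} established it for
general L\'evy processes and convex constraints, with or without consumption,
under conditions of closedness, absence of free lunch and finiteness. The
optimal portfolio maximizes an explicit concave function $\fg$ of $d$ real
variables.

The proof in~\cite{Nutz} has three layers. The market is transformed so that the
returns become suitably integrable. A maximizer of $\fg$ is then found by
studying directional derivatives. Finally, its optimality is deduced from the
verification theory for semimartingale models in~\cite{NutzBellman}, which
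builds on~\cite{NutzOpp}.

We prove the theorem without these three layers, and for all star-shaped
constraints. The no-free-lunch condition is understood modulo null-investments,
which is how the proof in~\cite{Nutz} uses it. The definition printed there is
slightly weaker, and with that definition the theorem can fail for negative
exponents (Example~\ref{ex:parabola}). Our formulation covers every model
which satisfies the printed assumptions and for which the conclusion is true
(Proposition~\ref{pr:necessity}).

The method rests on two observations. The first concerns the \emph{maximizer}.
For an exponent $p\in(0,1)$, the portfolios whose large jumps have a finite
$p$th moment form a linear space. A basis therefore provides the majorant for
Fatou's lemma, and $\fg$ is upper semicontinuous in the original model. The set
where $\fg\geq0$ is then compact, since a ray in it would be a free lunch.

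The second concerns the \emph{verification}. Following an idea of Davis and
Norman~\cite{DavisNorman}, we add $\eps$ units of cash to the wealth of a
competing strategy. This moves the portfolio proportions towards the origin, so
the constraints are respected. It also makes the utility bounded from below and
keeps the jumps away from ruin. One application of It\^o's formula then gives a
supermartingale, for either sign of $p$. Apart from basic stochastic calculus,
we quote only the formula for the exponential moments of a L\'evy process.

Section~\ref{se:prelim} fixes the setting and Section~\ref{se:main} states the
result. Constant portfolios are studied in Section~\ref{se:constant}, and the
theorem is proved in Section~\ref{se:proof}. Section~\ref{se:necessity}, which
is not needed for that proof, justifies our form of the no-free-lunch condition.
The origins of the ingredients are described in Section~\ref{se:literature}.

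\section{Preliminaries}\label{se:prelim}

We write $\pi\sint R$ for the stochastic integral, $*$ for integration against a
random measure and $\cE$ for the stochastic exponential; see Jacod and
Shiryaev~\cite{JS}. A set $A\subseteq\R^d$ is \emph{star-shaped} if it contains
the segment from $0$ to each of its points.

\subsection{The Optimization Problem}

Let $T\in(0,\infty)$ and let $(\cF_t)_{t\in[0,T]}$ be a filtration satisfying
the usual conditions, with $\cF_0$ trivial. The asset returns form an
$\R^d$-valued L\'evy process $R$ relative to this filtration, with $R_0=0$. We
fix a capital $x_0>0$, a constraint set $\sC\subseteq\R^d$ with $0\in\sC$, and
\[
  U(x):=x^p/p,\qquad p\in(-\infty,0)\cup(0,1),
\]
where $U(0):=U(0+)$. We put $\delta=1$ if there is intermediate consumption.
Otherwise $\delta=0$, and all terms with a factor $\delta$ are omitted.

A \emph{strategy} consists of a predictable $R$-integrable process $\pi$ and an
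optional process $\kappa\geq0$ with $\int_0^T\kappa_s\,ds<\infty$. Its wealth
and consumption rate are
\[
  X=x_0\,\cE\Big(\pi\sint R-\delta\int\kappa_s\,ds\Big),\qquad c=\kappa X.
\]
It is \emph{admissible}, written $(\pi,\kappa)\in\cA$, if $\pi$ is $\sC$-valued
and $X>0$. We set
\[
  V_t(\pi,\kappa):=E\Big[\delta\int_t^T U(c_s)\,ds+U(X_T)\,\Big|\,\cF_t\Big],
  \qquad u(x_0):=\sup_{\cA}V_0 .
\]
These are well defined because $U$ does not change sign. If $u(x_0)<\infty$, a
strategy attaining the supremum is called \emph{optimal}.

\subsection{L\'evy Triplet and Constraints}

Let $(b,\Sigma,F)$ be the triplet of $R$ for the cut-off function
$h(x)=x1_{\{|x|\leq1\}}$. If $\mu$ is the jump measure of $R$ and
$\nu=dt\otimes F$ is its compensator, then
\begin{equation}\label{eq:LevyIto}
  R_t=bt+M_t+(x-h(x))*\mu_t
\end{equation}
for a martingale $M$. As in~\cite{Kardaras,Nutz}, we consider the sets
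\begin{align*}
  \sC^0&:=\{y:\,F[y^\top x<-1]=0\},\qquad
  \sC^{0,*}:=\{y:\,F[y^\top x\leq-1]=0\},\\
  \sN&:=\{y:\,y^\top R\equiv0\}
       =\{y:\,y^\top b=0,\ \Sigma y=0,\ F[y^\top x\neq0]=0\},\\
  \sJ&:=\Big\{y:\,\Sigma y=0,\ F[y^\top x<0]=0,\
        y^\top b\geq\int y^\top h\,dF\Big\}\setminus\sN .
\end{align*}
The elements of $\sN$ are the \emph{null-investments} and those of $\sJ$ are the
\emph{immediate arbitrage opportunities}. We denote by $\sD$ the orthogonal
projection of $\sC\cap\sC^0$ onto $\sN^\bot$. Both $\sC^0$ and $\sC^{0,*}$ are
invariant under translation by $\sN$, so that $\sD\subseteq\sC^0$.

The expected number of jumps with $\pi^\top\Delta R\leq-1$ is
$E\int_0^T F[\pi_t^\top x\leq-1]\,dt$. Hence $X>0$ if and only if
$\pi\in\sC^{0,*}$ holds $P\otimes dt$-a.e. Setting $\pi=0$ on the exceptional
set does not change $X$.

\subsection{Opportunity Process}

The \emph{opportunity process} is the c\`adl\`ag semimartingale $L$ such that
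\begin{equation}\label{eq:opp}
  L_t\,U(X_t)=\esssup\big\{V_t(\tilde\pi,\tilde\kappa):\,
  (\tilde\pi,\tilde\kappa)\in\cA\text{ equals }(\pi,\kappa)
  \text{ on }[0,t]\big\}
\end{equation}
for all $t$ and all $(\pi,\kappa)\in\cA$ with wealth $X$. Clearly there is at
most one such process. Its existence will be part of our proof.

\subsection{A Supermartingale Criterion}

Unbounded portfolios are handled by the following standard fact, due in this
form to Kallsen~\cite{Kallsen04}; compare also Ansel and
Stricker~\cite{AnselStricker}. We include the usual argument.

\begin{Lemma}\label{le:sigma}
  Let $Z$ be a semimartingale that is bounded from below by a constant. If there
  are predictable sets $A_n\uparrow\Omega\times[0,T]$ such that each
  $1_{A_n}\sint Z$ is a local supermartingale, then $Z$ is a supermartingale.
\end{Lemma}

\begin{proof}
  We may assume $Z\geq0$. By dominated convergence for stochastic integrals,
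  $Z^n:=Z_0+1_{A_n}\sint Z\to Z$ uniformly a.s., after passing to a subsequence.
  Thus $S:=\sup_n|Z^n|$ is finite and c\`adl\`ag, and $S\geq Z$. For $k>Z_0$ let
  $\tau_k:=\inf\{t:S_t>k\}\wedge T$. On $[0,\tau_k]$ we have $Z^n_-\geq-k$ and
  $\Delta Z^n\geq-Z_-\geq-k$. So $Z^n$ stopped at $\tau_k$ is bounded from below
  by $-2k$ and hence is a supermartingale. Now let $n\to\infty$ and then
  $k\to\infty$, using Fatou's lemma and the fact that $\tau_k=T$ eventually.
\end{proof}

\section{Main Result}\label{se:main}

\begin{Assumptions}\label{as:main}\leavevmode
\begin{enumerate}
  \item $\sC$ is star-shaped (for instance, convex).
  \item $\sD$ is closed.
  \item There is no unbounded increasing profit: no $\xi\in\sJ$ satisfies
        $\R_+\xi\subseteq\sC+\sN$.
  \item $u(x_0)<\infty$.
\end{enumerate}
\end{Assumptions}

Let $\varphi(z):=U(1+z)-U(1)$ for $z\geq-1$. For $y\in\sC^0$ we put
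$I(y,x):=\varphi(y^\top x)-y^\top h(x)$ and
\begin{equation}\label{eq:g}
  \fg(y):=y^\top b+\tfrac{p-1}{2}\,y^\top\Sigma y+\int I(y,x)\,F(dx).
\end{equation}
Since $I(y,x)=O(|x|^2)$ as $x\to0$, the positive (negative) part of $I(y,\cdot)$
is $F$-integrable whenever $\varphi(y^\top x)$ is $F$-a.e.\ bounded from above
(below). Thus $\fg$ is well defined, and
\begin{equation}\label{eq:finite}
  \begin{aligned}
  &\fg(y)<\infty &&\text{if } p<0,\\
  &\fg(y)>-\infty &&\text{if } p>0,
     \text{ or if } y\in\lambda\sC^0\text{ for some }\lambda\in[0,1).
  \end{aligned}
\end{equation}
Moreover, $\fg$ is concave, $\fg(0)=0$, and $\fg$ is invariant under translation
by $\sN$. Neither $\fg$ nor $\sJ$ depends on the choice of the cut-off function.

\begin{Thm}\label{th:main}
  Let Assumptions~\ref{as:main} hold. Then $\fg$ attains a finite maximum
  $\fg^*$ on $\sC\cap\sC^0$. Define
  \[
    a:=\frac{p\,\fg^*}{1-p},\qquad
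    f_t:=e^{a(T-t)}+\delta\int_0^{T-t}e^{as}\,ds,\qquad \hkappa:=1/f.
  \]
  For a constant vector $\hpi$, the strategy $(\hpi,\hkappa)$ is admissible and
  optimal if and only if $\hpi\in\argmax_{\sC\cap\sC^0}\fg$. The opportunity
  process is $L=f^{1-p}$.
\end{Thm}

For $\delta=0$ this gives $L_t=e^{a(1-p)(T-t)}$, and $\hkappa$ plays no role.
For $\delta=1$,
\[
  \hkappa_t=\frac{a}{(1+a)e^{a(T-t)}-1},\qquad
  L_t=\bigg(\frac{(1+a)e^{a(T-t)}-1}{a}\bigg)^{1-p},
\]
extended by continuity to $a=0$. These are the formulas
of~\cite[Theorem~3.2]{Nutz}.

\begin{Remark}
  Assumptions (ii) and (iv) are those of~\cite{Nutz}. The other two compare as
  follows.

  (a) The main theorem of~\cite{Nutz} assumes convexity. Star-shaped sets are
  treated in~\cite[\S7]{Nutz}, where for $p<0$ the closedness and no-free-lunch
  conditions are imposed on the closed convex hull of $\sC$. We need no condition
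  on the hull.

  (b) In~\cite{Nutz}, the condition $\mathrm{NUIP}_{\sC}$ is written with $\sC$
  in place of $\sC+\sN$. It comes from Kardaras~\cite{Kardaras}, in whose setting
  $\sC=\sC+\sN$. In~\cite[\S5.2]{Nutz} it is applied after $\sC\cap\sC^0$ has
  been replaced by $\sD$, and this amounts to~(iii). The next example shows that
  the distinction matters.
\end{Remark}

\begin{Example}\label{ex:parabola}
  Let $p<0$, $d=2$, $R_t=(t,0)$ and $\sC=\{(v,w):\,w\geq v^2\}$. Then
  $\sC^0=\R^2$, $\sN=\{0\}\times\R$ and $\sJ=\{(v,w):\,v>0\}$. The set $\sC$ is
  closed and convex, $\sD=\R\times\{0\}$ is closed, and $u(x_0)\leq0$. The only
  ray from the origin in $\sC$ lies in $\sN$, so the printed form of
  $\mathrm{NUIP}_{\sC}$ holds. However, $\fg(v,w)=v$ is unbounded on $\sC$. The
  strategies $\pi\equiv(n,n^2)$, $\kappa\equiv1$ show that $u(x_0)=0$, and this
  value is not attained because $U<0$.
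\end{Example}

On the other hand, (iii) excludes no model for which the assertion
of~\cite[Theorem~3.2]{Nutz} is valid.

\begin{Prop}\label{pr:necessity}
  Let $\sC$ be convex and let Assumptions~\ref{as:main}(ii) and (iv) hold. If
  $p\in(0,1)$, then (iii) holds automatically. If $p<0$, then (iii) holds
  whenever $\fg$ has a maximizer on $\sC\cap\sC^0$.
\end{Prop}

\section{Constant Portfolios}\label{se:constant}

We recall the exponential moment formula~\cite[Theorems~25.3 and~25.17]{Sato}.
If $\Lambda$ is a real L\'evy process with triplet $(b',\Sigma',F')$, then for
$t>0$,
\begin{equation}\label{eq:Sato}
  \frac1t\log E\big[e^{p\Lambda_t}\big]
  =pb'+\frac{p^2}{2}\Sigma'
   +\int\big(e^{pz}-1-pz1_{\{|z|\leq1\}}\big)\,F'(dz)
\end{equation}
holds as an identity in $(-\infty,\infty]$.

\begin{Lemma}\label{le:moment}
  For $y\in\sC^{0,*}$ and $0\leq t<s\leq T$,
  \[
    E\Big[\big(\cE(y^\top R)_s/\cE(y^\top R)_t\big)^p\,\Big|\,\cF_t\Big]
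    =e^{p\fg(y)(s-t)}\in(0,\infty].
  \]
\end{Lemma}

\begin{proof}
  Let $j(x):=\log(1+y^\top x)$. By the Dol\'eans-Dade formula,
  \[
    \Lambda_t:=\log\cE(y^\top R)_t
    =y^\top R_t-\tfrac12\,y^\top\Sigma y\,t+(j(x)-y^\top x)*\mu_t .
  \]
  This is a L\'evy process relative to $(\cF_t)$. Its L\'evy measure is the image
  of $F$ under $j$ (off the origin), while $\Sigma'=y^\top\Sigma y$ and
  $b'=y^\top b-\frac12y^\top\Sigma y+\int(j1_{\{|j|\leq1\}}-y^\top h)\,dF$.
  The right-hand side of~\eqref{eq:Sato} therefore equals $p\fg(y)$.
\end{proof}

The next lemma takes the place of the transformation in~\cite[\S4]{Nutz}.

\begin{Lemma}\label{le:usc}
  Under Assumptions~\ref{as:main}(i) and (iv), the restriction of $\fg$ to $\sD$
  is upper semicontinuous with values in $[-\infty,\infty)$.
\end{Lemma}

\begin{proof}
  By Fatou's lemma, it suffices to bound $I(y,\cdot)$ from above by one
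  $F$-integrable function for all $y$ in a given bounded subset of $\sD$. On
  $\{|x|\leq1\}$ we have $I\leq0$ because $\varphi(z)\leq z$. On $\{|x|>1\}$,
  which has finite measure, $I(y,x)=\varphi(y^\top x)$. If $p<0$, this is at most
  $1/|p|$ and we are done.

  Let $p\in(0,1)$. Lemma~\ref{le:moment}, applied to the strategy $(y,0)$, yields
  \begin{equation}\label{eq:gbound}
    U(x_0)\,e^{p\fg(y)T}\leq u(x_0)<\infty,\qquad y\in\sC\cap\sC^{0,*}.
  \end{equation}
  If $y\in\sD$, then $y/2\in(\sC\cap\sC^{0,*})+\sN$. Hence $\fg(y/2)<\infty$,
  which means that
  \begin{equation}\label{eq:pmoment}
    \int_{\{|x|>1\}}|y^\top x|^p\,F(dx)<\infty,\qquad y\in\sD.
  \end{equation}
  Choose $y_1,\dots,y_k\in\sD$ forming a basis of the linear span of $\sD$. For
  $y=\sum_i\alpha_iy_i$, subadditivity of $z\mapsto z^p$ gives
  \[
    p\,\varphi(y^\top x)\leq|y^\top x|^p\leq\sum_i|\alpha_i|^p\,|y_i^\top x|^p .
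  \]
  The coefficients $\alpha_i$ stay bounded when $y$ does, so~\eqref{eq:pmoment}
  provides the majorant.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{se:proof}

Assumptions~\ref{as:main} are in force in this section. We first derive the
theorem from the following lemma.

\begin{Lemma}\label{le:max}
  The function $\fg$ attains a finite maximum $\fg^*$ on $\sC\cap\sC^0$, and
  every maximizer belongs to $\sC^{0,*}$.
\end{Lemma}

\subsection{Verification}

Put $\ell:=f^{1-p}$. As $f>0$, $f'=-af-\delta$ and $f_T=1$, we have
\begin{equation}\label{eq:ode}
  \ell'=-\big(p\fg^*+\delta(1-p)\hkappa\big)\ell,\qquad
  \ell_T=1,\qquad \ell=\hkappa^{p-1}.
\end{equation}

\medskip\noindent\emph{Step 1: The value of a constant portfolio.}
Let $y\in\sC\cap\sC^{0,*}$ and $t<T$, and suppose that $(\pi,\kappa)\in\cA$
equals $(y,\hkappa)$ on $(t,T]$. Lemma~\ref{le:moment} and Tonelli's theorem give
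\begin{equation}\label{eq:value}
  V_t(\pi,\kappa)=U(X_t)\Big(m_T+\delta\int_t^T\hkappa_s^p\,m_s\,ds\Big),
\end{equation}
where $m_s:=\exp\big(p\fg(y)(s-t)-p\delta\int_t^s\hkappa_r\,dr\big)$. For either
sign of $p$, the right-hand side is strictly increasing in $\fg(y)$. If
$\fg(y)=\fg^*$, then $(\ell m)'=-\delta\hkappa^pm$ by~\eqref{eq:ode}. Integrating
over $[t,T]$, we find that in this case
\begin{equation}\label{eq:attained}
  V_t(\pi,\kappa)=\ell_t\,U(X_t).
\end{equation}

\medskip\noindent\emph{Step 2: The upper bound.}
We claim that
\begin{equation}\label{eq:upper}
  V_t(\pi,\kappa)\leq\ell_t\,U(X_t)
  \qquad\text{for all }(\pi,\kappa)\in\cA,\ t\in[0,T].
\end{equation}
We may assume that $\pi$ takes values in $\sC\cap\sC^0$. Fix $\eps>0$ and set
\[
  W:=X+\eps,\qquad \theta:=\frac{X_-}{X_-+\eps}\,\pi,
\]
so that $dW=W_-\theta\,dR-\delta c\,dt$. The factor in front of $\pi$ lies in
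$[0,1)$. Hence $\theta$ takes values in $\sC\cap\sC^0$, and
by~\eqref{eq:finite},
\begin{equation}\label{eq:theta}
  -\infty<\fg(\theta)\leq\fg^* .
\end{equation}
Bounding $U$ by its tangent at the point $\hkappa W$ gives
\[
  U(c)\leq H:=(1-p)\,\hkappa\,\ell\,U(W)+\ell\,W^{p-1}c .
\]
The paths of $H$ are integrable. Since $W\geq\eps$ and $c\geq0$, the
semimartingale
\[
  Z:=\ell\,U(W)+\delta\int H_s\,ds
\]
is bounded from below by a constant. By It\^o's formula,
$dU(W)=W_-^p\,dY-\delta W^{p-1}c\,dt$, where
\[
  Y:=\theta\sint R+\tfrac{p-1}{2}\int\theta^\top\Sigma\theta\,ds
     +\big(\varphi(\theta^\top x)-\theta^\top x\big)*\mu .
\]
In view of~\eqref{eq:ode}, all terms containing $\delta$ cancel in $dZ$, and
there remains
\begin{equation}\label{eq:dZ}
  dZ=\ell\,W_-^p\,(dY-\fg^*dt).
\end{equation}

As $\fg(\theta)$ is finite, the predictable sets
$A_n:=\{|\theta|+\int|I(\theta,x)|\,F(dx)\leq n\}$ increase to
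$\Omega\times[0,T]$. Writing $\theta^n:=\theta1_{A_n}$ and
inserting~\eqref{eq:LevyIto}, we obtain
\[
  1_{A_n}\sint Y=\theta^n\sint M+I(\theta^n,x)*(\mu-\nu)
     +\int1_{A_n}\,\fg(\theta)\,ds .
\]
The first two terms are local martingales, and $\ell W_-^p$ is positive and
locally bounded. So $1_{A_n}\sint Z$ is a local supermartingale
by~\eqref{eq:theta} and~\eqref{eq:dZ}, and $Z$ is a supermartingale by
Lemma~\ref{le:sigma}. Consequently,
\[
  V_t(\pi,\kappa)\leq E\Big[\delta\int_t^TH_s\,ds+U(W_T)\,\Big|\,\cF_t\Big]
  \leq\ell_t\,U(X_t+\eps).
\]
Letting $\eps\downarrow0$ proves~\eqref{eq:upper}.

\medskip\noindent\emph{Step 3: Conclusion.}
Let $\hpi$ be a maximizer of $\fg$ on $\sC\cap\sC^0$. Since $\hpi\in\sC^{0,*}$,
an admissible strategy stays admissible if it is switched to $(\hpi,\hkappa)$ on
$(t,T]$. Thus \eqref{eq:attained} and~\eqref{eq:upper} show that~\eqref{eq:opp}
holds with $L=\ell$, the case $t=T$ being trivial. For $t=0$ they show that
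$(\hpi,\hkappa)$ is optimal. By~\eqref{eq:value}, an admissible pair
$(y,\hkappa)$ with $\fg(y)<\fg^*$ does strictly worse. This proves
Theorem~\ref{th:main}.\qed

\subsection{Proof of Lemma~\ref{le:max}: Existence of the Maximizer}

Let $K:=\{y\in\sD:\,\fg(y)\geq0\}$. This set is closed by
Assumption~\ref{as:main}(ii) and Lemma~\ref{le:usc}. It contains the origin, and
it is star-shaped because $\fg$ is concave with $\fg(0)=0$.

Suppose that there are $y_n\in K$ with $|y_n|\to\infty$. Along a subsequence,
$y_n/|y_n|$ tends to a unit vector $\xi\in\sN^\bot$, and then
$\R_+\xi\subseteq K$. In particular $\R_+\xi\subseteq\sC^0$, so that
$\xi^\top x\geq0$ for $F$-a.e.\ $x$. For all $s\geq1$,
\[
  0\leq\frac{\fg(s\xi)}{s}
  =\xi^\top b-\frac{1-p}{2}\,s\,\xi^\top\Sigma\xi
   +\int\Big(\frac{\varphi(s\,\xi^\top x)}{s}-\xi^\top h(x)\Big)F(dx).
\]
The integral is finite for $s=1$, and $\varphi(sz)/s$ decreases to $0$ as
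$s\uparrow\infty$ for each $z\geq0$. By monotone convergence, the integral
decreases to $-\int\xi^\top h\,dF$. It follows that $\Sigma\xi=0$ and
$\xi^\top b\geq\int\xi^\top h\,dF$; that is, $\xi\in\sJ$. As
$\R_+\xi\subseteq\sD\subseteq\sC+\sN$, this contradicts
Assumption~\ref{as:main}(iii).

Hence $K$ is compact, and by Lemma~\ref{le:usc} the function $\fg$ attains a
finite maximum $\fg^*\geq0$ on $\sD$. By invariance under $\sN$, it attains the
same maximum on $\sC\cap\sC^0$.

Let $y\in\sC\cap\sC^0$ be any maximizer and let $\rho:=F[y^\top x=-1]$. We must
show that $\rho=0$. For $p<0$ this holds because $\varphi(-1)=-\infty$ and
$\fg(y)\geq0$. Let $p\in(0,1)$ and $\lambda\in(0,1)$. Using
$\lambda y\in\sC\cap\sC^0$ and $\varphi(\lambda z)\geq\lambda\varphi(z)$, we get
from~\eqref{eq:g} that
\[
  (1-\lambda)\fg^*\geq\fg(\lambda y)-\lambda\fg(y)
  \geq\rho\,\big(\varphi(-\lambda)-\lambda\varphi(-1)\big)
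  =\frac{\rho}{p}\,\big((1-\lambda)^p-(1-\lambda)\big).
\]
Dividing by $1-\lambda$ and letting $\lambda\uparrow1$ forces $\rho=0$.\qed

\begin{Remark}
  Assumption~\ref{as:main}(iv) entered only through~\eqref{eq:pmoment}. For
  $p\in(0,1)$ and under (i)--(iii), we have therefore also shown that
  $u(x_0)<\infty$ is equivalent to~\eqref{eq:pmoment};
  compare~\cite[Proposition~3.6]{Nutz}.
\end{Remark}

\section{Necessity of the No-Free-Lunch Condition}\label{se:necessity}

\begin{proof}[Proof of Proposition~\ref{pr:necessity}]
  Suppose that $\xi\in\sJ$ and $\R_+\xi\subseteq\sC+\sN$. As $\xi^\top x\geq0$
  $F$-a.e., we even have $\R_+\xi\subseteq(\sC\cap\sC^{0,*})+\sN$. Let
  $\gamma:=\xi^\top b-\int\xi^\top h\,dF\geq0$. Since $\xi\notin\sN$, we have
  $\gamma>0$ or $F[\xi^\top x>0]>0$. So if $\fg(y)$ is finite and $s>0$,
  \[
    \fg(y+s\xi)-\fg(y)
    =s\gamma+\int\big(\varphi(y^\top x+s\,\xi^\top x)-\varphi(y^\top x)\big)
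     \,F(dx)>0.
  \]
  If $p\in(0,1)$, the choice $y=0$ shows that $\fg(s\xi)\to\infty$ as
  $s\to\infty$, which contradicts~\eqref{eq:gbound}.

  If $p<0$ and $y$ maximizes $\fg$ on $\sC\cap\sC^0$, then $\fg(y)$ is finite.
  The set $(\sC\cap\sC^0)+\sN=\sD+\sN$ is closed and convex, so it contains
  $y+\xi=\lim_n\big((1-\frac1n)y+\frac1n\,n\xi\big)$. Now $\fg(y+\xi)>\fg(y)$
  contradicts the maximality of $y$.
\end{proof}

\section{Related Literature}\label{se:literature}

For convex constraints, Theorem~\ref{th:main} is due to Nutz~\cite{Nutz}, whose
setting we have adopted. The other treatments known to us cover parts of it.
Kallsen and Muhle-Karbe~\cite{KMK} verify the optimality of a portfolio that
satisfies first-order conditions, for conditionally independent increments.
\v{C}ern\'y and Ruf~\cite{CernyRuf} construct maximizers for general local
utility functions and use them to simplify the hypotheses of that result. This
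route concerns terminal wealth without constraints and assumes an equivalent
local martingale measure. Neufeld and Nutz~\cite{NeufeldNutz} allow for model
uncertainty; they consider terminal wealth and assume that $\sC\cap\sC^0$ is
compact, together with a moment condition when $p>0$.

The ingredients of our proof have antecedents in other settings. Davis and
Norman~\cite{DavisNorman} used a deterministic perturbation of the candidate
value function in the Black--Scholes model, for bounded portfolios. Herdegen,
Hobson and Jerome~\cite{HHJ} add a multiple of the optimal wealth instead and
thereby cover all strategies in that model. Under constraints, their perturbation
would call for convexity, whereas adding cash needs only the star-shape. The
identity in Lemma~\ref{le:moment} is well known; compare~\cite{Kallsen00}.

Obtaining semicontinuity from a majorant built out of finitely many portfolios is
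a device from discrete time; see R\'asonyi and Stettner~\cite{RasonyiStettner}
and Fontana and Runggaldier~\cite[Theorem~2.5]{FontanaRunggaldier}. The use of
directions of recession goes back to Bertsekas~\cite{Bertsekas}. For L\'evy
models, Kardaras~\cite{Kardaras} linked them to $\sJ$ in the case of logarithmic
utility, and~\cite{Nutz} adapts his argument. The asymptotic slope of $\fg$,
which we use in place of derivatives, also appears in~\cite{CernyRuf} and
in~\cite[Appendix~C]{CRS}. The contribution of the present paper is that these
elementary devices suffice for the whole of Theorem~\ref{th:main}.

\end{document}
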